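# The Calibrated CCCP for Logistic Model below the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibrated CCCP computes a LASSO with tuning parameter $\tau\lambda$ and then takes one CCCP step with tuning parameter $\lambda$. Its theory asks that $\tau$ be small, but also that $\tau\lambda$ be at least of the order of the noise level. We ask whether $\tau$ can be too small.

For the logistic model with Gaussian covariates in ultra-high dimension, it cannot. For every sequence $\tau\to0$, the solution path contains the oracle estimator with probability tending to one, under a minimal signal of the optimal order $\sqrt{\log p/n}$. This holds even if the first step fits all the noisy labels. The reason is that the overfitted LASSO is, in sup norm, an inflated copy of a noiseless LASSO. The same is true of the maximum $l_1$-margin classifier.

For independent covariates we find the sharp signal threshold for every first-step penalty of order at most $\sqrt{\log p/n}$. Far below the noise level, this threshold is within 8.1% of the information-theoretic lower bound. Over a wide range of models it is smaller than the threshold of any penalty at or above the noise level.

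**Keywords:** Calibrated CCCP, logistic loss, oracle estimator, overfitting, maximum margin, variable selection, MCP, SCAD.

# Chapter 1. Introduction

## 1.1 Overview

When the number of covariates $p$ greatly exceeds the sample size $n$, a natural target is the oracle estimator, the maximum likelihood estimator that uses only the $q$ relevant covariates. The SCAD [Fan and Li, 2001] and the MCP [Zhang, 2010] can produce it, but their objective functions have many local minima. The calibrated CCCP [Wang et al., 2013] avoids this difficulty by solving only two convex problems. Choi [2019] studies it for the logistic model.

The calibration consists in multiplying the penalty of the first problem by a small number $\tau$. Choi assumes both $\tau\to0$ and $\tau\lambda\asymp\sqrt{\log p/n}$. Nothing in the algorithm enforces the second condition. As $\tau\lambda$ decreases to zero, the first step separates the two classes and its coefficients diverge. What does the algorithm do then?

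We obtain three results.

1. However small its penalty is, the first step is a multiple of a deterministic, noiseless LASSO, up to a rescaled sup-norm error $o(\sqrt{\log p/n})$ (Theorem 1).
2. The path contains the oracle estimator for every $\tau\to0$. A successful $\lambda$ has order $\log(1/\tau)\sqrt{\log p/n}$ (Theorem 2).
3. For independent covariates the minimal signal has a sharp threshold (Theorem 3). An overfitted first step needs asymptotically at most one sixth more observations than any selection method (Chapter 4).

## 1.2 Outline of the paper

Chapter 2 reviews earlier work. Chapter 3 gives the algorithm, the assumptions and the theorems, followed by the lemmas used to prove them. Chapter 4 compares the thresholds, and Chapter 5 concludes.

# Chapter 2. Literature Review

## 2.1 Nonconvex penalized regression

Let $d^*$ be the smallest absolute value of a nonzero coefficient. For the linear model, Wang et al. [2013] prove the oracle property of the calibrated CCCP when $\tau\lambda\gg\sqrt{\log p/n}$ and $d^*\gg q\sqrt{\log p/n}$. They remove the factor $q$ under additional conditions on matrix norms. Choi [2019] treats the logistic model with bounded covariates under the compatibility condition. The assumptions there also imply $d^*\gg q\sqrt{\log p/n}$.

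Related oracle results are due to Fan et al. [2014], Loh and Wainwright [2017] and Fan et al. [2018]. The last of these reaches the optimal order of $d^*$ with a growing number of convex problems. In all these works, every penalty is at least of the order of the noise level.

## 2.2 LASSO with a small tuning parameter

Overfitting first and thresholding afterwards is an established idea for the linear model [Saligrama and Zhao, 2011; Descloux and Sardy, 2021]. The guarantee of Descloux and Sardy requires $d^*$ to exceed the $l_1$ norm of the fit to the noise. The prediction risk of minimum $l_1$-norm interpolation is studied by Wang et al. [2022] and Kur and Pathak [2026].

The closest work on classification is Stojanovic et al. [2022]. For independent Gaussian covariates and noisy labels, they show that the direction of the maximum $l_1$-margin classifier has $l_2$ error of exact order $1/\sqrt{\log(p/n)}$. We show that its sup-norm error, after rescaling, is nevertheless $O(\sqrt{\log p/n})$. We also identify the leading term and allow correlation. The squared hinge problem in Section 3.2 already appears in their analysis.

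When $p$ is proportional to $n$, coefficient inflation and approximation by a sequence model are well understood [Sur and Candès, 2019; Salehi et al., 2019; Liang and Sur, 2022; Bellec, 2022]. Those results describe averages over coordinates or individual coordinates. The oracle property requires control of all $p\gg n$ coordinates at once.

Our proof adapts two known ideas. One is the quotient property of Gaussian matrices [Wojtaszczyk, 2010], which we need with its sharp constant. The other is to leave out one covariate [El Karoui et al., 2013; Javanmard and Montanari, 2018]. We leave out directions nearly orthogonal to the solution and combine the resulting inequalities by Helly's theorem. This requires no curvature of the loss at the solution.

# Chapter 3. The calibrated CCCP below the noise level

## 3.1 Introduction

Let $(\mathbf x_i,y_i)$, $i\le n$, be i.i.d. with $y_i\in\{0,1\}$ and
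$$P(y_i=1\mid \mathbf x_i)=\sigma(\mathbf x_i^T\beta^*),\qquad \sigma(x)=1/(1+e^{-x}).$$
Put $\xi_i=(2y_i-1)\mathbf x_i$, and let $\Xi$ be the matrix with rows $\xi_i^T$. The negative log-likelihood is
$$L_n(\beta)=\frac1n\sum_{i=1}^n\log(1+e^{-\xi_i^T\beta}).$$
Let $A_0=\{j:\beta_j^*\ne0\}$, $q=|A_0|$ and $d^*=\min_{j\in A_0}|\beta^*_j|$. The oracle estimator $\hat\beta^{(o)}$ minimizes $L_n$ over vectors supported on $A_0$. Our unit of measurement is
$$\omega=\sqrt{2\log p/n}.$$

## 3.2 The algorithm and its limiting constants

Write the penalty as $p_\lambda(|x|)=J_\lambda(x)+\lambda|x|$. The algorithm has two steps.

1. Let $\hat\beta^{(1)}$ be any minimizer of $F(\beta)=L_n(\beta)+\tau\lambda\|\beta\|_1$.
2. Let $\hat\beta(\lambda)$ minimize $L_n(\beta)+\sum_jJ_\lambda'(\hat\beta_j^{(1)})\beta_j+\lambda\|\beta\|_1$.

We write the first penalty as $\tau\lambda=s\omega$, where $s=s_n>0$ is deterministic.

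The results involve two functions of $s$. Let $B^2=\operatorname{Var}(\mathbf x_i^T\beta^*)$. Let $Z\sim N(0,1)$ have density $\phi$, and let $U$ have density $2\phi(x)\sigma(Bx)$. Put
$$\mathcal I=\mathbb E\sigma'(BZ)=\mathbb E\sigma(-BU)^2 .$$
The noise level is $\sqrt{\mathcal I}\,\omega$ (see Lemma 6). With $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, let $(b_s,k_s)$ minimize
$$G_s(b,k)=\mathbb E\max_{0\le\alpha\le1}\Big\{H(\alpha)-bU\alpha-\frac k2\alpha^2\Big\}+\frac{ks^2}2$$
over $b\in\mathbb R$ and $k\ge0$. The corresponding inner maximizer $\alpha_s(U)$ solves
$$H'(\alpha_s(x))=b_sx+k_s\alpha_s(x).\tag{3.1}$$
Define the **inflation factor** $\rho$ and the **effective penalty** $t$ by
$$\rho(s)=b_s/B,\qquad t(s)=s/\Gamma_s,\qquad \Gamma_s=\mathbb E[\alpha_s(U)\sigma(-BU)].$$
For the endpoint $s=0$, let $b_\star$ minimize $\mathbb E(1-bU)_+^2$ and put
$$\rho(0)=\infty,\qquad t(0)=\frac{\{\mathbb E(1-b_\star U)_+^2\}^{1/2}}{\mathbb E[(1-b_\star U)_+\sigma(-BU)]}.$$

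Lemma 1 shows that these quantities are well defined. If $s\ge\sqrt{\mathcal I}$, then $\rho(s)=1$ and $t(s)=s/\mathcal I$. As $s\to0$, we have $\rho(s)\sim(b_\star/B)\log(1/s)$ and $t(s)\to t(0)$.

## 3.3 Assumptions

**(A1)** $\mathbf x_i\sim N(0,\Sigma)$ with $\Sigma_{jj}=1$, and $B\in(0,\infty)$ is fixed.

**(A2)** For a constant $\kappa$, $\|\Sigma\|_\infty\le\kappa$ and $\|(\Sigma_{TT})^{-1}\|_\infty\le\kappa$ for every index set $T$. The norm is the largest absolute row sum.

**(A3)** $\log p/\log n\to\infty$ and $q\log p/n\to0$.

**(A4)** For a constant $a>1$, $|J_\lambda'(x)|\le|x|/a$ for all $x$, and $J_\lambda'(x)=-\lambda\operatorname{sign}(x)$ for $|x|\ge a\lambda$.

The SCAD and the MCP satisfy (A4). Condition (A3) allows $p=\exp(n^\gamma)$ for $0<\gamma<1$.

Condition (A2) does not require irrepresentability. It holds with $\kappa=3$ for $\Sigma_{jl}=0.5^{|j-l|}$, the design in Choi's simulations. It places the eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$. It also gives the following stability property. Let
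$$S_\eta(v)=\operatorname*{argmin}_\beta\{\tfrac12\beta^T\Sigma\beta-v^T\beta+\eta\|\beta\|_1\}.$$
This map is continuous and piecewise affine in $v$. On a piece with active set $T$, its linear part is $(\Sigma_{TT})^{-1}$. Therefore
$$\|S_\eta(v)-S_\eta(v')\|_\infty\le\kappa\|v-v'\|_\infty.\tag{3.2}$$

We call $\beta^\dagger(s)=S_{t(s)\omega}(\Sigma\beta^*)$ the **noiseless LASSO**. Its KKT condition gives $\|\beta^\dagger(s)-\beta^*\|_\infty\le\kappa t(s)\omega$. If $\Sigma=I_p$, it is $\beta^*$ soft-thresholded at $t(s)\omega$.

## 3.4 Theoretical properties

The following notation is used in the proofs. For vectors in $\mathbb R^n$, put $\langle f,g\rangle=f^Tg/n$, $\|f\|_n^2=\langle f,f\rangle$ and $\bar H(\alpha)=n^{-1}\sum_iH(\alpha_i)$. Let
$$\theta=\beta^*/B,\qquad U_i=\xi_i^T\theta,\qquad \alpha_i^*=\alpha_s(U_i),\qquad W=\frac{\Xi^T\alpha^*}{n\Gamma_s}.$$
By (A2) and (A3), $\omega\|\theta\|_1\le\omega\sqrt{\kappa q}\to0$ and $\sqrt{\log n/n}=o(\omega)$.

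Positive constants $c,C$ do not depend on $n$. Bounds on random quantities hold on events whose probability tends to one, and are uniform over the directions $u$ under consideration.

Since $\log(1+e^{-m})=\max_{\alpha\in[0,1]}\{H(\alpha)-\alpha m\}$, every $\alpha\in[0,1]^n$ satisfies
$$F(\beta)\ge\bar H(\alpha)-\langle\alpha,\Xi\beta\rangle+s\omega\|\beta\|_1,\tag{3.3}$$
with equality at $\alpha=\sigma(-\Xi\beta)$.

For $u$ with $u^T\Sigma u=1$, let $\beta^u$ minimize $F$ subject to $u^T\Sigma\beta=0$. The residual vector $\alpha^u=\sigma(-\Xi\beta^u)$ is unique, by strict convexity of the loss. The KKT condition provides $z\in\partial\|\beta^u\|_1$ and $\mu\in\mathbb R$ with
$$\Xi^T\alpha^u/n=s\omega z+\mu\Sigma u,\qquad\text{and hence}\qquad F(\beta^u)=\bar H(\alpha^u).\tag{3.4}$$
Put $\varepsilon_u=u^T\Sigma\beta^*$. For a fixed large constant $M$, call $(u,\mu)$ **admissible** if $\|u\|_1\le M$ and either $|\varepsilon_u|\le M\omega$, or $\varepsilon_u>0$ and $\mu\le0$.

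**Theorem 1.** *Assume (A1)–(A3), and let $s_n\to s_\infty\in[0,\infty)$ at any rate. There is a random scalar $\hat\rho$ such that*
$$\frac{\hat\rho}{\rho(s_n)}\to_P1,\qquad \big\|\hat\beta^{(1)}/\hat\rho-\beta^\dagger(s_\infty)\big\|_\infty=o_P(\omega).$$

*Proof.* Write $\hat\beta=\hat\beta^{(1)}$, $g=\Sigma\hat\beta$ and $t=t(s_n)$. By Lemma 4,
$$\theta^Tg=(1+o(1))b_s,\qquad \|g\|_\infty\le\|\hat\beta\|_1\le b_s\sqrt n.\tag{3.5}$$
Obtain $\bar\beta$ from $\hat\beta$ by setting to zero the entries of absolute value at most $b_s/n$. Let $\mathcal Z=\partial\|\bar\beta\|_1$. Fix $\delta\in(0,1)$ and consider the box
$$K=\Sigma\beta^*+W-t\omega\mathcal Z+[-\delta\omega,\delta\omega]^p .$$

*Step 1: the line $\mathbb Rg$ meets $K$.* Suppose that it does not. The sets $\{r:rg_j\in K_j\}$ are intervals with empty intersection. By Helly's theorem on the line, some two of them have empty intersection. Separating the line from the box in those two coordinates gives $u_0$ with at most two nonzero entries, $\|u_0\|_1=1$, $u_0^Tg=0$ and
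$$u_0^T(\Sigma\beta^*+W)>t\omega\max_{z'\in\mathcal Z}u_0^Tz'+\delta\omega.\tag{3.6}$$

Round the entries of $u_0$ to multiples of $n^{-4}$, obtaining $u_1$. Put $u=(u_1-n^{-3}\theta)/\nu$, where $\nu\asymp1$ is chosen so that $u^T\Sigma u=1$. All vectors that can arise in this way lie in a deterministic set of size at most $Cp^2n^8\le p^3$. By (3.5),
$$-Cb_sn^{-3}\le u^Tg<0,\qquad \|\nu u-u_0\|_1\le Cn^{-2}.$$

Apply (3.3) to $\hat\beta$ and $\alpha^u$. Using (3.4) and $F(\hat\beta)\le F(\beta^u)$, we get
$$0\le s\omega(\|\hat\beta\|_1-z^T\hat\beta)\le\mu\,u^Tg.\tag{3.7}$$
Thus $\mu\le0$. Also $\varepsilon_u\ge-C\omega$, by (3.6) and Lemma 2. Hence $(u,\mu)$ is admissible, and Lemma 3 gives $|\mu|\le Cs$.

Now (3.7) yields $\|\hat\beta\|_1-z^T\hat\beta\le Cb_sn^{-5/2}$. It follows that $|z_j-\operatorname{sign}(\hat\beta_j)|\le Cn^{-3/2}$ whenever $\bar\beta_j\ne0$. So $z$ is within $o(1)$ of $\mathcal Z$ in sup norm. By Lemma 5 and (3.4),
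$$\Gamma_s\,u^T(\Sigma\beta^*+W)+o(s\omega)=\langle\alpha^u,\Xi u\rangle=s\omega\,u^Tz+\mu\le s\omega\,u^Tz .$$
Multiplying by $\nu/\Gamma_s$ contradicts (3.6).

*Step 2: an exact LASSO equation.* Choose $r$ with $rg\in K$. Then $r\theta^Tg=B+O(\omega\|\theta\|_1)$, so $r=(1+o(1))B/b_s>0$. Replacing $r\hat\beta$ by $r\bar\beta$ changes each entry by $O(1/n)$. The relation $rg\in K$ is therefore the KKT condition for
$$r\bar\beta=S_{t\omega}(\Sigma\beta^*+W+e'),\qquad\|e'\|_\infty\le\delta\omega+o(\omega).$$

*Step 3: removing $W$.* Let $\beta^\dagger=\beta^\dagger(s_\infty)$, and write $\Sigma(\beta^*-\beta^\dagger)=t(s_\infty)\omega z^\dagger$ with $z^\dagger\in\partial\|\beta^\dagger\|_1$. Comparing the objective at $\beta^\dagger$ and at $0$ gives $\|\Sigma(\beta^*-\beta^\dagger)\|_2^2\le\kappa B^2$. Hence the deterministic set $N=\{j:|z_j^\dagger|>n^{-1/2}\}$ has at most $n^3$ elements.

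Let $z_j''=z_j^\dagger$ on $N$. Off $N$, where $\beta_j^\dagger=0$, let $z_j''$ be $W_j/(t\omega)$ clipped to $[-1,1]$. Then $z''\in\partial\|\beta^\dagger\|_1$, and Lemma 2 gives
$$\|\Sigma(\beta^*-\beta^\dagger)+W-t\omega z''\|_\infty=o(\omega).$$
Thus $\beta^\dagger=S_{t\omega}(\Sigma\beta^*+W+e'')$ with $\|e''\|_\infty=o(\omega)$. By (3.2), $\|r\hat\beta-\beta^\dagger\|_\infty\le\kappa\delta\omega+o(\omega)$. Let $\delta$ tend to zero slowly and put $\hat\rho=1/r$. □

**Theorem 2.** *Assume (A1)–(A4), and let $\tau_n\to0$ at any rate. Put $m_n=\max_{j\notin A_0}|\beta_j^\dagger(0)|$. Suppose that, for a constant $\delta>0$,*
$$d^*\ge\delta\omega,\qquad\min_{j\in A_0}\operatorname{sign}(\beta_j^*)\beta_j^\dagger(0)\ge m_n+\delta\omega .$$
*In particular, this holds if $d^*\ge(2\kappa t(0)+\delta)\omega$. Then, for*
$$\lambda_n=\frac{b_\star}{aB}\Big(m_n+\frac{\delta\omega}2\Big)\log\frac1{\tau_n},$$
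*the oracle estimator is the unique solution of the second step with probability tending to one.*

*Proof.* By Lemma 6, $\hat\beta^{(o)}$ exists and has the signs of $\beta^*$. It solves the second step if and only if
$$J_\lambda'(\hat\beta_j^{(1)})=-\lambda\operatorname{sign}(\beta_j^*),\qquad j\in A_0,\tag{3.8}$$
$$|\partial_jL_n(\hat\beta^{(o)})+J_\lambda'(\hat\beta_j^{(1)})|\le\lambda,\qquad j\notin A_0.\tag{3.9}$$
All minimizers have the same fitted values, and $\Xi_{A_0}$ has full column rank. Strict inequality in (3.9) therefore gives uniqueness.

Here $s_n\asymp\tau_n\log(1/\tau_n)\to0$, and $\log(1/s_n)\sim\log(1/\tau_n)$. Hence $a\lambda_n=(1+o(1))\hat\rho\,(m_n+\delta\omega/2)$. Theorem 1 gives
$$\operatorname{sign}(\beta_j^*)\hat\beta_j^{(1)}\ge a\lambda_n\quad(j\in A_0),\qquad|\hat\beta_j^{(1)}|\le(1-c)a\lambda_n\quad(j\notin A_0).$$
By (A4), the first bound proves (3.8). The scores in (3.9) are $O(\omega)=o(\lambda_n)$ by Lemma 6, so the second bound proves (3.9) strictly. □

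When $d^*\asymp\omega$, Theorem 2 uses $\lambda_n\gg d^*$. This reverses the usual condition $\lambda_n=o(d^*)$, and it is possible because the first step is inflated.

**Theorem 3.** *Assume (A1)–(A4) with $\Sigma=I_p$. Let $s_n\to s_\infty\in[0,\infty)$ and $d^*/\omega\to d\in(0,\infty]$. Keep the first penalty equal to $s_n\omega$, and define*
$$D(s)=t(s)+\frac{a\sqrt{\mathcal I}}{\rho(s)}.$$

1. *If $d>D(s_\infty)$, there is a deterministic sequence $\lambda_n$ with $P(\hat\beta(\lambda_n)=\hat\beta^{(o)})\to1$.*
2. *If $d<D(s_\infty)$, then with probability tending to one there is no $\lambda>0$ for which $\hat\beta^{(o)}$ solves the second step.*

*Proof.* For the first claim, choose $h$ with $a\sqrt{\mathcal I}/\rho(s_\infty)<h<d-t(s_\infty)$, and set $a\lambda_n=\rho(s_n)h\omega$. Theorem 1 gives (3.8) and $\max_{j\notin A_0}|\hat\beta_j^{(1)}|=o(\lambda_n)$. Since $\lim\lambda_n/\omega>\sqrt{\mathcal I}$, Lemma 6 gives (3.9) strictly.

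For the second claim, first let $s_\infty>0$. By (A4) and Theorem 1, (3.8) requires
$$a\lambda\le\rho(s_\infty)(d-t(s_\infty))_+\,\omega+o(\omega).$$
By Theorem 1 and Lemma 6, (3.9) requires $\lambda\ge(\sqrt{\mathcal I}-o(1))\omega$. These requirements are incompatible.

Now let $s_\infty=0$, so that $d<t(0)$. Take $j$ with $|\beta_j^*|=d^*$, and let $u$ be the $j$th coordinate vector. This direction is admissible. Lemmas 2 and 5 give
$$|\langle\alpha^u,\Xi u\rangle|=\Gamma_sd^*+o(s\omega)\le(1-c)s\omega .$$
By (3.4), the other entries of $\Xi^T\alpha^u/n$ are at most $s\omega$ in absolute value. Then (3.3) gives $F(\hat\beta^{(1)})\ge F(\beta^u)+cs\omega|\hat\beta_j^{(1)}|$. Hence $\hat\beta_j^{(1)}=0$, and (3.8) fails for every $\lambda$. □

**Corollary 1.** *Assume (A1)–(A3). Let $\hat\beta^{mm}$ minimize $\|\beta\|_1$ subject to $\xi_i^T\beta\ge1$ for all $i$. For some random $r>0$,*
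$$\|r\hat\beta^{mm}-\beta^\dagger(0)\|_\infty=o_P(\omega).$$
*In particular, if $\Sigma=I_p$ and $\liminf d^*/\omega>t(0)$, its $q$ largest entries in absolute value are those in $A_0$, with probability tending to one.*

*Proof.* The problem is almost surely feasible, since $\Xi$ has rank $n$. Its solution is almost surely unique. Indeed, the minimum of $\sum_jw_j|\beta_j|$ is concave in $w\in(0,\infty)^p$, so it is differentiable at almost every $w$. At such $w$, all minimizers have the same absolute entries, and by convexity they coincide. Reweighting amounts to rescaling the columns of $\Xi$, which preserves null sets. Fubini's theorem gives the claim for unit weights.

For separable data, every limit point of $\hat\beta^{(1)}/\|\hat\beta^{(1)}\|_1$ as $s\to0$ maximizes the $l_1$ margin [Rosset et al., 2004]. We may therefore choose deterministic $s_n\to0$ so that this vector is within $1/n$ of $\hat\beta^{mm}/\|\hat\beta^{mm}\|_1$ with probability at least $1-1/n$. Since $\|\hat\beta^{(1)}\|_1/\hat\rho\le C\sqrt n$, the result follows from Theorem 1. □

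It remains to prove the lemmas. From now on (A1)–(A3) hold and $s$ is bounded above.

**Lemma 1.** *The pair $(b_s,k_s)$ is unique and continuous in $s>0$, and*
$$\mathbb EU\alpha_s(U)=0,\qquad\mathbb E\alpha_s(U)^2\le s^2,\qquad k_s\{\mathbb E\alpha_s(U)^2-s^2\}=0.\tag{3.10}$$
*It equals $(B,0)$ for $s\ge\sqrt{\mathcal I}$. As $s\to0$, $b_s\sim b_\star\log(1/s)$ and $t(s)\to t(0)$. Uniformly in $s$,*
$$b_s\asymp(k_s+4)s\asymp1+\log_+(1/s),\qquad\alpha_s(0)\asymp\Gamma_s\asymp s,$$
$$-Cs\le\alpha_s'\le0,\qquad\alpha_s(-1)\le1-c,\qquad H(\alpha_s(x))\le Csb_s(1+x^2).$$

*Proof.* The function $G_s$ is convex and differentiable. It is coercive because $G_s\ge\mathbb E(-bU-k/2)_++ks^2/2$. Its optimality conditions are (3.10).

These conditions make $\alpha_s$ the maximizer of the strictly concave functional $\mathbb EH(\alpha)$ subject to $\mathbb EU\alpha=0$ and $\mathbb E\alpha^2\le s^2$. So $\alpha_s$ is unique, and (3.1) determines $(b_s,k_s)$. Uniqueness and coercivity give continuity.

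We have $b_s>0$. Otherwise $\alpha_s$ would be nondecreasing, and $\mathbb EU\alpha_s\ge\mathbb EU\,\mathbb E\alpha_s>0$. By symmetry $\mathbb EU\sigma(-BU)=0$, so $(B,0)$ satisfies (3.10) when $s^2\ge\mathcal I$.

Let $s\to0$ and $L=\log(1/s)$. For $0\le\psi\le1/s$,
$$|H(s\psi)/(sL)-\psi|\le C(1+\psi^2)/L.\tag{3.11}$$
Consequently, for $k>0$,
$$\frac{G_s(bL,kL/s)}{sL}\to\frac{\mathbb E(1-bU)_+^2}{2k}+\frac k2 .$$
The limit has the unique minimizer $(b_\star,k_\star)$, where $b_\star>0$ and $k_\star^2=\mathbb E(1-b_\star U)_+^2$. By convexity, $(b_s/L,\,sk_s/L)\to(b_\star,k_\star)$. The inner maximizers then satisfy $\alpha_s(x)/s\to(1-b_\star x)_+/k_\star$.

Differentiating (3.1) and using $H''\le-4$ gives $0\le-\alpha_s'\le b_s/(k_s+4)\le Cs$. Dominated convergence now gives $t(s)\to t(0)$. The remaining bounds follow from these limits, (3.11) and continuity in $s$. □

The vector $\xi_i$ has density $2\phi_\Sigma(\xi)\sigma(\xi^T\beta^*)$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Thus the entries of $\mathbf U=(U_i)$ are copies of $U$, and
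$$\Xi=\mathbf U(\Sigma\theta)^T+\mathbf G .$$
Here $\mathbf G$ is independent of $\mathbf U$. Its rows are i.i.d. centered Gaussian vectors whose entries have variance at most one. By conditioning on $\mathbf U$, any given function $f=f(\mathbf U)\in\mathbb R^n$ satisfies, with probability tending to one,
$$\|\mathbf G^Tf/n\|_\infty\le\omega\|f\|_n.\tag{3.12}$$

**Lemma 2.** *Put $V=\bar H(\alpha^*)$, and let $N$ be a deterministic set with $|N|\le n^3$. With probability tending to one:*

1. *$\langle\mathbf U,\alpha^*\rangle=o(s\omega)$, $\|\alpha^*\|_n^2=\mathbb E\alpha_s(U)^2+o(s^2)$ and $V\le Csb_s$.*
2. *$\|W\|_\infty\le(1+o(1))t(s)\omega$ and $\max_{j\in N}|W_j|=o(\omega)$.*
3. *Every column satisfies $\|\Xi_j\|_n\le2$. For every $\alpha\in\mathbb R^n$, at least $n$ columns satisfy $|\langle\Xi_j,\alpha\rangle|\ge(1-o(1))\omega\|\alpha\|_n$.*

*Proof.* Since $\alpha_s(x)\le Cs(1+|x|)$, part 1 follows from Lemma 1 and Chebyshev's inequality. Part 2 follows from part 1 and (3.12). On $N$, the union bound in (3.12) gives $C\sqrt{\log n/n}$ in place of $\omega$.

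For part 3, we may replace $\Xi$ by the Gaussian design matrix $\mathbf X$, since the claims are unchanged by flipping signs of rows. The bound on the column norms follows from $\log p=o(n)$.

Fix a small $\delta>0$ and keep each index independently with probability $\delta/(2\kappa)$. Then discard each kept $j$ for which the sum of $|\Sigma_{jl}|$ over the other kept $l$ exceeds $\delta$. By Markov's inequality, some outcome leaves a set $T$ with $|T|\ge\delta p/(4\kappa)$ and $\Sigma_{TT}\succeq(1-\delta)I$.

For a fixed Euclidean unit vector $\alpha$, the vector $\mathbf X_T^T\alpha$ is distributed as $N(0,(1-\delta)I)$ plus an independent vector. Conditionally on the latter, its entries independently exceed $(1-\delta)\sqrt{2\log p}$ in absolute value, each with probability at least $p^{-1+\delta/2}$. By Chernoff's bound, at least $n$ of them do so, except with probability $\exp(-c_\delta p^{\delta/2})$.

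By (A3), we can take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Passing to the whole sphere changes each inner product by at most $2/\sqrt n$. Finally, let $\delta$ tend to zero slowly. □

**Lemma 3.** *For every admissible pair, and also for the unrestricted problem ($u=0$, $\mu=0$),*
$$|\mu|\le Cs,\qquad\|\alpha^u-\alpha^*\|_n=o(s),\qquad F(\beta^u)=V+o(sb_s).$$

*Proof.* Write $\alpha=\alpha^u$. Multiplying (3.4) by $u$ gives $|\mu|\le C(\|\alpha\|_n+s\omega)$. Since $\|\Sigma u\|_1\le C$, one of the $n$ columns in Lemma 2 has $|(\Sigma u)_j|\le C/n$. For that column, (3.4) gives
$$(1-o(1))\omega\|\alpha\|_n\le s\omega+C|\mu|/n .$$
Hence $\|\alpha\|_n\le(1+o(1))s$ and $|\mu|\le Cs$. Multiplying (3.4) by $\theta$ and using admissibility, we obtain the one-sided bound
$$\langle\mathbf U,\alpha\rangle\le s\omega\|\theta\|_1+\mu\varepsilon_u/B\le o(s).$$

By Lemma 2, $\|\Xi^T(1-\delta_n)\alpha^*/n\|_\infty\le s\omega$ for some $\delta_n\to0$. By (3.3) and concavity of $H$,
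$$\bar H(\alpha)=F(\beta^u)\ge(1-\delta_n)V\ge V-o(sb_s).\tag{3.13}$$
The function $x\mapsto H(x)-b_sU_ix-k_sx^2/2$ is $(k_s+4)$-strongly concave, with maximizer $\alpha_i^*$. Averaging over $i$ gives
$$\frac{k_s+4}2\|\alpha-\alpha^*\|_n^2+\bar H(\alpha)-V\le b_s\langle\mathbf U,\alpha-\alpha^*\rangle+\frac{k_s}2(\|\alpha\|_n^2-\|\alpha^*\|_n^2).$$
If $k_s>0$, then $\|\alpha^*\|_n=(1+o(1))s$ by (3.10). So in all cases the right side is at most $o(sb_s)$. Combine this with (3.13) and $k_s+4\asymp b_s/s$. □

**Lemma 4.** *We have $\theta^T\Sigma\hat\beta^{(1)}=(1+o(1))b_s$ and $\|\hat\beta^{(1)}\|_1\le b_s\sqrt n$.*

*Proof.* The second claim follows from $s\omega\|\hat\beta^{(1)}\|_1\le F(\hat\beta^{(1)})\le Csb_s$.

For the first, put $\hat b=\theta^T\Sigma\hat\beta^{(1)}$. Define $f(x)=(x+c_s\alpha_s(x))1_{[-1,0]}(x)$, where $c_s\asymp1/s$ is chosen so that $\mathbb Ef(U)\alpha_s(U)=0$. On $[-1,0]$, the function $f$ is uniformly bounded and Lipschitz, and $f(0)\ge c$. Hence $\mathbb EUf(U)=\mathbb Ef(U)^2\ge c$.

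Write $f$ also for the vector $(f(U_i))$. For a small fixed $\gamma\ne0$ of either sign, let
$$\tilde\alpha=(1-C_1\gamma^2)(\alpha^*+\gamma sf).$$
For a suitable constant $C_1$, we have $\tilde\alpha\in[0,1]^n$ and $\|\tilde\alpha\|_n\le s$. By (3.3), (3.12) and concavity,
$$F(\hat\beta^{(1)})\ge\bar H(\tilde\alpha)-\hat b\langle\mathbf U,\tilde\alpha\rangle\ge(1-C_1\gamma^2)\big\{\bar H(\alpha^*+\gamma sf)-\hat b\langle\mathbf U,\alpha^*+\gamma sf\rangle\big\}.$$
On the perturbed coordinates, $|H''|\le C/s$. Also $\langle f,\alpha^*\rangle=o(s)$. By Taylor's formula and (3.1), the expression in braces is at least
$$V+\gamma s(b_s-\hat b)\langle\mathbf U,f\rangle-C\gamma^2s-o(s)(b_s+|\hat b|).$$
Give $\gamma$ the sign of $b_s-\hat b$, and compare with $F(\hat\beta^{(1)})\le V+o(sb_s)$ from Lemma 3. This gives $|\hat b-b_s|\le(C|\gamma|+o(1))b_s$. Since $|\gamma|$ can be arbitrarily small, the claim follows. □

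**Lemma 5.** *Let $\mathcal U$ be a deterministic set of at most $p^3$ vectors with $u^T\Sigma u=1$. Uniformly over admissible pairs with $u\in\mathcal U$,*
$$\langle\alpha^u,\Xi u\rangle=\Gamma_s\,u^T(\Sigma\beta^*+W)+o(s\omega).$$

*Proof.* Write $\alpha=\alpha^u$ and $\varepsilon=\varepsilon_u\in[-B,B]$. Put
$$\zeta_i=u^T\xi_i,\qquad\xi_i'=\xi_i-\zeta_i\Sigma u,\qquad m_i=\xi_i'^T\beta^*=BU_i-\varepsilon\zeta_i .$$
On the hyperplane $u^T\Sigma\beta=0$ we have $\xi_i^T\beta=\xi_i'^T\beta$. So $\alpha$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\xi_1',\dots,\xi_n'$.

Given $\mathcal F$, the $\zeta_i$ are independent, with densities proportional to $\phi(x)\sigma(m_i+\varepsilon x)$. Integration by parts gives
$$\mathbb E[\zeta_i\mid\mathcal F]=\varepsilon w_i,\qquad w_i=\mathbb E[\sigma(-BU_i)\mid\mathcal F]\in(0,1).$$
A density $e^{-h}$ with $h''\ge1$ has variance at most one [Brascamp and Lieb, 1976]. This applies to every exponential tilt of the conditional density, so $\zeta_i-\varepsilon w_i$ is conditionally sub-Gaussian with parameter one. Thus each $\mathcal F$-measurable vector $f$ satisfies
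$$|\langle f,\zeta-\varepsilon w\rangle|\le2\omega\|f\|_n\tag{3.14}$$
except with probability $2p^{-4}$. Let $\alpha_i^\circ=\alpha_s(m_i/B)$. We use (3.14) for $f=\alpha$ and $f=\alpha-\alpha^\circ$, for all $u\in\mathcal U$.

We first show that admissibility forces $|\varepsilon|\le C\omega$. Only the case $\varepsilon>0$, $\mu\le0$ needs an argument. There (3.4) and (3.14) give $\varepsilon\langle\alpha,w\rangle\le Cs\omega$. By Jensen's inequality,
$$w_i\ge\sigma(-m_i)\,\mathbb E[e^{-B|\zeta_i|}\mid\mathcal F]\ge c\,\sigma(-m_i).$$
Since $\|m\|_n\le C$, a fixed positive fraction of the indices have both $U_i\le0$ and $m_i\le C'$, for a large constant $C'$. On these indices $\alpha_i^*\ge cs$. Lemma 3 now gives $\langle\alpha,w\rangle\ge cs$, and so $\varepsilon\le C\omega$.

It follows that $\|\alpha^\circ-\alpha^*\|_n\le Cs|\varepsilon|\|\zeta\|_n=o(s)$. By Lemma 3 and (3.14),
$$|\langle\alpha-\alpha^\circ,\zeta\rangle|\le(2\omega+|\varepsilon|)\|\alpha-\alpha^\circ\|_n=o(s\omega).$$
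The variables $(\alpha_i^\circ-\alpha_i^*)\zeta_i$ are i.i.d. and bounded in absolute value by $Cs|\varepsilon|\zeta_i^2$, where $\zeta_i^2\sim\chi_1^2$. By Bernstein's inequality, their average is within $Cs|\varepsilon|\omega$ of its mean, for all $u\in\mathcal U$. To compute that mean, note that $\mathbb E\alpha_i^*\zeta_i=(\varepsilon/B)\mathbb EU\alpha_s(U)=0$, while
$$\mathbb E\alpha_i^\circ\zeta_i=\varepsilon\,\mathbb E[\alpha_i^\circ\sigma(-BU_i)]=\varepsilon\Gamma_s+O(s\varepsilon^2).$$
Finally, $\langle\alpha^*,\zeta\rangle=\Gamma_su^TW$. Adding the three contributions proves the lemma. □

**Lemma 6.** *The oracle estimator exists with probability tending to one. For some $r=1+o_P(1)$, we have $\|\hat\beta^{(o)}-r\beta^*\|_\infty=o_P(\omega)$. Moreover,*
$$\max_{j\notin A_0}|\partial_jL_n(\hat\beta^{(o)})|\le(\sqrt{\mathcal I}+o_P(1))\,\omega,$$
*with equality if $\Sigma=I_p$.*

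*Proof.* We use Theorem 1 of Chardon et al. [2024] for a well-specified logistic model with $q$ Gaussian covariates. If $n\ge C\max(e,B)(q+\log(1/\delta))$, then with probability at least $1-\delta$ the MLE exists and has excess risk at most $C(q+\log(1/\delta))/n$.

After whitening the covariates in $A_0$, the population Hessian is at least $cI$ on the ball of radius $B+1$. The whitened error is therefore $O_P(\sqrt{q/n})$. By rotation invariance, its component orthogonal to the true parameter has a uniformly distributed direction. Sub-Gaussian bounds on the sphere and (A2) give
$$\|\hat\beta^{(o)}-r\beta^*\|_\infty=O_P\big(\sqrt{\log(2q)/n}\big)=o_P(\omega).$$

The residual vector $R=y-\sigma(\mathbf X\hat\beta^{(o)})$ satisfies $\|R\|_n^2\to_P\mathcal I$ and $\mathbf X_{A_0}^TR=0$. Given $(\mathbf X_{A_0},y)$, the inactive scores are thus centered Gaussian variables with variances at most $\|R\|_n^2/n$. If $\Sigma=I_p$, they are independent and have exactly this variance. The usual estimates for Gaussian maxima complete the proof. □

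# Chapter 4. Comparison of the thresholds

In this chapter $\Sigma=I_p$ and (A3) holds.

## 4.1 A lower bound for all methods

The following bound uses a standard likelihood ratio argument.

**Proposition 1.** *Let $q\ge2$ and $0<d<\mathcal I^{-1/2}$. For any selection method, the smallest probability of recovering $A_0$, over $\beta^*$ with $q$ nonzero entries, $\|\beta^*\|_2=B$ and $d^*=d\omega$, tends to zero.*

*Proof.* Let $\beta^0$ have equal entries on $\{1,\dots,q-1\}$, zeros elsewhere, and squared norm $B^2-d^2\omega^2$. Let $P_0$ be the law of the data under $\beta^0$. For $j\ge q$, let $P_j$ be the law when $d\omega$ is added in coordinate $j$.

The log-likelihood ratio $\Lambda_j$ of $P_j$ to $P_0$ is a sum of independent terms bounded by $d\omega|x_{ij}|$. Under $P_j$, its mean is $(d^2\mathcal I+o(1))\log p$ by Taylor's formula, and its variance is at most $2d^2\log p$. Fix $\eta\in(d^2\mathcal I,1)$. The events $E_j$ of selecting $\{1,\dots,q-1,j\}$ are disjoint, and
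$$P_j(E_j)\le P_j(\Lambda_j>\eta\log p)+p^\eta P_0(E_j).$$
The average of the right side over $j$ tends to zero. □

## 4.2 The cost of overfitting

**Proposition 2.** *For every $B>0$, $\ \mathcal I^{-1/2}\le t(0)\le\sqrt{7/6}\;\mathcal I^{-1/2}$.*

*Proof.* The lower bound is the Cauchy–Schwarz inequality.

For the upper bound, put $h=B/b_\star$ and $Y=B|Z|$. For any function $f$,
$$\mathbb Ef(BU)=\mathbb E[\sigma(Y)f(Y)+\sigma(-Y)f(-Y)].$$
The density of $Y$ is decreasing. Hence, if a function $\Phi$ changes sign once, from positive to negative, and $\int_0^\infty\Phi>0$, then $\mathbb E\Phi(Y)>0$.

Let $\Lambda$ have distribution function $\sigma$. Then $\int_{\mathbb R}(r-x)_+^k\sigma(x)\,dx=\mathbb E(r-\Lambda)_+^{k+1}/(k+1)$. Since $\mathbb E\Lambda^2=\pi^2/3$ and $P(\Lambda>x)\le e^{-x}$, for $r>0$ we have
$$\mathbb E(r-\Lambda)_+^2\ge r^2+\frac{\pi^2}3-2e^{-r},\qquad\mathbb E(r-\Lambda)_+^3\le r^3+\pi^2r+6e^{-r}.\tag{4.1}$$

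*Step 1: $2<h<7/2$.* By the definition of $b_\star$, the quantity $\mathbb E[BU(r-BU)_+]$ has the sign of $r-h$. It equals $\mathbb E\Psi_r(Y)$, where
$$\Psi_r(x)=\begin{cases}x\{r\tanh(x/2)-x\},&x<r,\\-x(r+x)\sigma(-x),&x\ge r.\end{cases}$$
For $r=2$ this function is negative on $(0,\infty)$. For $r=7/2$ it changes sign once, from positive to negative, and (4.1) gives
$$\int_0^\infty\Psi_r=\frac r2\mathbb E(r-\Lambda)_+^2-\frac13\mathbb E(r-\Lambda)_+^3\ge\frac{r(r^2-\pi^2)}6-(r+2)e^{-r}>0 .$$

*Step 2: reduction to one integral.* Put
$$f_1(x)=\sigma'(x)\{(h-x)_++h+x\},\qquad f_2(x)=\sigma(x)(h-x)_+^2+\sigma(-x)(h+x)^2 .$$
Then $t(0)^2=\mathbb Ef_2(Y)/\{\mathbb Ef_1(Y)\}^2$. Also $\mathcal I=\mathbb E\sigma'(Y)$ and $\{\mathbb Ef_1(Y)\}^2/\mathcal I\ge4h\,\mathbb Ef_1(Y)-4h^2\mathcal I$. It therefore suffices to prove $\mathbb E\Phi(Y)>0$ for
$$\Phi=4hf_1-4h^2\sigma'-\tfrac67f_2 .$$

*Step 3: the sign of $\Phi$.* For $x\le h$, direct calculation gives
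$$\Phi(x)=\tfrac47h^2\sigma'(x)\{1-6\chi(x/2)^2\},\qquad\chi(v)=\sinh v-(2v/h)\cosh v .$$
Because $h<7/2$, all Taylor coefficients of $\chi$ after the linear one are nonpositive. Thus $\chi$ is concave on $[0,h/2]$, and $\chi(v)\le3v/7-5v^3/42<1/3$. Concavity also gives $\chi\ge\chi(h/2)=-e^{-h/2}>-1/e$. Hence $\chi^2<1/6$, and $\Phi>0$ on $[0,h]$.

For $x\ge h$, $\Phi(x)$ has the sign of $R(x)-6/7$, where $R(x)=4hx\sigma(x)/(h+x)^2$. We have
$$(\log R)'(x)=\sigma(-x)\Big\{1-\frac{1+e^x}x\cdot\frac{x-h}{x+h}\Big\}.$$
The expression in braces is decreasing for $x\ge h>2$. So $R$ increases and then decreases to zero. Therefore $\Phi$ changes sign exactly once.

*Step 4: the integral of $\Phi$.* We have $\int_0^\infty f_1=\log(1+e^h)\ge h+e^{-h}/2$, $\int_0^\infty\sigma'=1/2$ and $\int_0^\infty f_2=\mathbb E(h-\Lambda)_+^3/3$. By (4.1),
$$\int_0^\infty\Phi\ge\frac{2h}7(7h-h^2-\pi^2)>0\qquad\text{for }2\le h\le7/2 .\qquad\square$$

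Table 4.1 collects the results.

| Method | Threshold for $d^*$ |
|---|---|
| Any selection method | at least $1$ |
| Calibrated CCCP, $\tau\lambda$ at the noise level | $1+a\mathcal I$ |
| Calibrated CCCP, $\tau\lambda$ equal to $r>1$ times the noise level | $r+a\mathcal I$ |
| Calibrated CCCP, $\tau\lambda=o(\omega)$ | $\sqrt{\mathcal I}\,t(0)<1.081$ |

*Table 4.1: Thresholds in units of $\sqrt{2\log p/(n\mathcal I)}$.*

The term $a\mathcal I$ arises because each relevant coefficient must pass $a\lambda$ before the second step releases it from the penalty. Inflation removes this term. Overfitting is therefore better than every penalty in the two middle rows as soon as $a\mathcal I\ge0.081$.

The information $\mathcal I$ decreases in $B$, and Jensen's inequality gives
$$\mathcal I=\frac{\mathbb E\phi(\Lambda/B)}B\ge\frac{\exp\{-\pi^2/(6B^2)\}}{B\sqrt{2\pi}} .$$
So the comparison favors overfitting whenever $a\ge3$ and $B\le14$. For the SCAD with $a=3.7$, the factor $1+a\mathcal I$ approaches $1.925$ as $B\to0$.

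# Chapter 5. Conclusion

For the logistic model with Gaussian covariates, the first step of the calibrated CCCP needs no lower bound on its penalty. Below the noise level it behaves, in sup norm, like an inflated noiseless LASSO whose effective penalty stays of order $\sqrt{\log p/n}$. The second step then returns the oracle estimator. For independent covariates, extreme calibration does so within 8.1% of the smallest possible signal.

Our design assumptions are more specific than the compatibility condition of Choi [2019], and the proof uses Gaussianity in an essential way. Some restriction is to be expected, since $l_1$ interpolation can behave badly for other sub-Gaussian designs [Barzilai and Shamir, 2026]. We have shown that the path contains the oracle estimator, but we have not analyzed a data-driven choice of $\lambda$. That problem, polynomial growth of $p$, and the Huber loss are left for future work.
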